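# Detecting relevant changes in a rough trend – optimal inference for the mass excess

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mass excess of a trend is the length of time during which it deviates from a reference value by more than a given level. Existing tests for this quantity need a smooth trend that meets the level finitely often. We consider trends that behave locally like a fractional Brownian motion with unknown Hurst index $H\in(0,1)$, observed with locally stationary errors of unknown distribution. We prove that the optimal rate for estimating the mass excess is $n^{-(1+H)/(4H+2)}$. This rate approaches $n^{-1/2}$ as the trend gets rougher, although the rate for estimating the trend degenerates. A Jackknife estimator attains it and has a mixed normal limit, which leads to a data-driven, asymptotically exact test for relevant changes. The same gain is established for almost every deterministic Hölder function of order $\beta\in[2/5,1)$.

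## 1. Introduction

Whether the mean of a time series has changed is often less important than whether it has changed enough to matter. Dette and Wied (2016) studied this question for a single break. Dette and Wu (2019) treated gradual changes in the model

$$X_i=\mu(i/n)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with locally stationary errors, and called a change relevant if it is large for a sufficiently long time. We use the version of their criterion with an average reference value (Section 2.2.1 of their paper). For $t_0\in(0,1)$ and $c>0$ the *mass excess* is

$$T_c=\lambda\{t\in[t_0,1]:|\mu(t)-\bar\mu|>c\},\qquad \bar\mu=\frac1{t_0}\int_0^{t_0}\mu(t)\,dt,\tag{1.2}$$

where $\lambda$ is Lebesgue measure. The hypotheses are

$$H_0:T_c\le\Delta\quad\text{versus}\quad H_1:T_c>\Delta.\tag{1.3}$$

The test of Dette and Wu requires three derivatives of $\mu$ and finitely many roots of the equation $|\mu(t)-\bar\mu|=c$. Later work on related hypotheses also assumes a smooth mean [see Bücher, Dette and Heinrichs (2021) and Heinrichs (2026)]. This excludes the random walk, a standard model for a drifting parameter [Nyblom (1989)], and the rougher paths used for log-volatility [Chong et al. (2024)]. For such trends the roots typically form a fractal set, and $T_c$ is the sojourn time of an unobserved non-stationary process. Dette and Wu pointed out the connection with sojourn times and left their study under non-stationarity for future work.

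One might expect little to be possible here. A trend of regularity $H$ can be estimated only at the rate $n^{-H/(2H+1)}$. Over a Hölder ball even $\int|\mu|$ cannot be estimated faster, up to logarithms [Lepski, Nemirovski and Spokoiny (1999)].

We show that for a trend with a fractional Brownian component of index $H$, the optimal rate for $T_c$ is

$$r_n=n^{-(1+H)/(4H+2)}.\tag{1.4}$$

Thus **the rougher the trend, the faster its mass excess can be estimated**:

| $H$ | $0.1$ | $0.5$ | $0.9$ |
|---|---|---|---|
| rate for $\mu(t)$ | $n^{-0.083}$ | $n^{-0.250}$ | $n^{-0.321}$ |
| rate for $T_c$ | $n^{-0.458}$ | $n^{-0.375}$ | $n^{-0.339}$ |

For $H<1/5$ the rate is even faster than $n^{-3/7}$, which limits the procedure of Dette and Wu for smooth means.

The reason is cancellation between the roots. With the bandwidth $b=n^{-1/(2H+1)}$, about $b^{H-1}$ windows of length $b$ lie close to the level. Each contributes an error of order $b$. If these errors are centered and nearly independent, their sum has order $b^{(1+H)/2}=r_n$. The difficulty is that they are not centered. There is a systematic error of order $b^{2H}$, which depends on the unknown parameters of the trend and on the cumulants of the errors. More and more of its terms must be removed as $H\to0$.

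Our work is related to the literature on occupation times.

- Without observation errors, Ngo and Ogawa (2011) obtained a limit theorem for Brownian motion, and Altmeyer (2021) obtained error bounds for fractional Brownian motion.
- Mixed normal limits for additive functionals of fractional Brownian motion, with a transition at $H=1/3$, are due to Hu, Nualart and Xu (2014) and Jaramillo et al. (2023).
- For a latent process, the closest work is that of Li, Todorov and Tauchen (2013) on semimartingale volatility, which corresponds to $H=1/2$. They bound the error in the occupation time by the uniform error in the path. This gives almost $n^{-1/4}$ and no limit distribution. The same argument in (1.1) gives the first row of the table.
- Smooth functionals of volatility can be estimated at the parametric rate after bias correction [Jacod and Rosenbaum (2013); Li, Liu and Xiu (2019)]. These results do not cover indicator functions.

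The present paper goes beyond this literature in three ways. First, we obtain the rate (1.4) and a limit distribution for every $H\in(0,1)$, under dependent, non-Gaussian and non-stationary errors. Second, we prove that no estimator is faster, even if the errors are Gaussian and all parameters are known. Third, we construct an asymptotically exact test for (1.3) that attains this rate without knowledge of $H$, of the scale of the trend, or of the error distribution.

Section 2 states the assumptions. Section 3 treats the case $H>1/3$, where no correction is needed, and Section 4 contains the general results. Deterministic means are discussed in Section 5. The proofs are given in Sections 6 and 7.

## 2. Estimation and basic assumptions

### 2.1. Rough trends and their mass excess

Let $B$ be a fractional Brownian motion, so that $B(0)=0$ and $\mathbb E(B(t)-B(s))^2=|t-s|^{2H}$.

**Assumption 2.1.** The trend $\mu$ is independent of the errors. Its law on $C[0,1]$ is absolutely continuous with respect to the law of
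$$m(t)+\theta(t)B(t),\qquad t\in[0,1],$$
where $H\in(0,1)$, and $m$ and $\theta>0$ are Lipschitz functions. The function $m$ may be random and independent of $B$.

By Girsanov's theorem this includes, for example, diffusions with additive noise and Lipschitz drift.

Let $\mathcal R$ be the event that $|\mu(t)-\bar\mu|=c$ has a root in $[t_0,1]$. The sums over roots in the smooth theory are replaced here by integrals with respect to a local time [see Geman and Horowitz (1980)].

**Proposition 2.1.** *Under Assumption 2.1 there is a finite random measure $L$ on $[t_0,1]$ such that, for every continuous $g$,*
$$\frac1{2h}\int_{t_0}^1g(t)\,\mathbf 1\big\{\big||\mu(t)-\bar\mu|-c\big|\le h\big\}\,dt\xrightarrow{\ \mathbb P\ }\int g\,dL\qquad(h\to0).$$
*Almost surely, $L\ne0$ if and only if $\mathcal R$ occurs.*

Put $n_0=\lfloor nt_0\rfloor$ and $\bar X=n_0^{-1}\sum_{i\le n_0}X_i$. For a window length $K$ define

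$$\hat\mu_K(t)=\frac1K\sum_{i=\lfloor nt\rfloor-K+1}^{\lfloor nt\rfloor}X_i,\qquad \hat T_K=\lambda\{t\in[t_0,1]:|\hat\mu_K(t)-\bar X|>c\}.\tag{2.1}$$

We write $A_Kg(t)$ for the average of the values $g(i/n)$ over the same window. The basic window $k$ and the bandwidth $b=k/n$ satisfy

$$kb^{2H}\to\kappa\in(0,\infty),\tag{2.2}$$

so that $b^{(1+H)/2}\asymp r_n$.

### 2.2. Locally stationary processes

We use the framework of Zhou and Wu (2009). Let $(\eta_i)_{i\in\mathbb Z}$ be i.i.d. and $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$. Let $\mathcal F_i^*$ be obtained by replacing $\eta_0$ with an independent copy.

**Assumption 2.2.** The errors are $\epsilon_i=G(i/n,\mathcal F_i)$ with $\mathbb EG(t,\mathcal F_0)=0$. For some even integer $p\ge4$ with $pH>1$:

(a) $\sup_t\|G(t,\mathcal F_i)-G(t,\mathcal F_i^*)\|_p=O(\chi^i)$ for some $\chi\in(0,1)$.

(b) The map $t\mapsto G(t,\mathcal F_0)$ is bounded and Lipschitz continuous in $\|\cdot\|_p$.

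(c) The long-run variance $\sigma^2(t)=\sum_i\operatorname{Cov}(G(t,\mathcal F_0),G(t,\mathcal F_i))$ is continuous and positive.

For $H>1/4$ one can take $p=4$, and the conditions of Dette and Wu suffice.

We write $S_n\xrightarrow{st}\tau\mathcal N$ (stable convergence) if $\mathbb E[F(\mu)g(S_n)]\to\mathbb E[F(\mu)g(\tau\mathcal N)]$ for all bounded measurable $F$ and bounded continuous $g$. Here $\tau$ is a function of $\mu$, and $\mathcal N$ is standard normal and independent of $\mu$.

## 3. Trends with Hurst index above 1/3

We begin with the case in which the plug-in statistic (2.1) suffices. Extend $B$ to $\mathbb R$ and let $W$ be an independent two-sided Brownian motion. For $\vartheta,\varsigma>0$ and $j\ge0$ put

$$\zeta_{-1}(u)=\vartheta B(u),\qquad \zeta_j(u)=2^{-j}\int_{u-2^j}^u\big(\vartheta B(s)\,ds+\varsigma\,dW(s)\big).$$

These processes are the local limits of the trend and of the moving averages. Define

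$$V_{H,0}(\vartheta,\varsigma)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Big(\|\zeta_0(u)-\zeta_{-1}(0)\|_2+\|\zeta_{-1}(u)-\zeta_0(0)\|_2-\|\zeta_0(u)-\zeta_0(0)\|_2-\vartheta|u|^H\Big)du.$$

**Theorem 3.1.** *If Assumptions 2.1 and 2.2 and (2.2) hold with $H>1/3$, then*
$$b^{-(1+H)/2}(\hat T_k-T_c)\xrightarrow{st}\tau_0\mathcal N,\qquad \tau_0^2=\int V_{H,0}\big(\theta(t),\sigma(t)/\sqrt\kappa\big)\,L(dt).$$

This is the case $q=0$ of Theorem 4.1 below. No undersmoothing is needed.

The restriction on $H$ comes from a bias. The errors add a variance of about $\sigma^2(t)/k$ to the values of the trend, while averaging removes a variance of about $\theta^2(t)b^{2H}/\{(2H+1)(2H+2)\}$. The difference has order $b^{2H}$, which is negligible against $b^{(1+H)/2}$ only if $H>1/3$.

## 4. Bias correction and critical values

### 4.1. Bias correction

Dette and Wu apply the generalized Jackknife [Schucany, Gray and Owen (1971)] to the estimated trend. As in Li, Liu and Xiu (2019), we apply it to the functional.

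Call an integer $q\ge0$ *admissible for $H$* if

$$2Hq<1\quad\text{and}\quad4H(q+1)>1+H.\tag{4.1}$$

The integer $q(H)=\lfloor(3+H)/(8H)\rfloor$ is always admissible, because

$$\frac{1+H}{4H}<\frac{3+H}{8H}<\frac1{2H}.\tag{4.2}$$

Put $J=q(q+3)/2$ and define weights by

$$\sum_{j=0}^Jw_jz^j=\prod_{\substack{d,d'\ge0\\1\le d+d'\le q}}\frac{z-2^{2Hd-d'}}{1-2^{2Hd-d'}}.\tag{4.3}$$

The denominators do not vanish, by the first condition in (4.1). Our estimator is

$$\tilde T=\sum_{j=0}^Jw_j\hat T_{2^jk}.\tag{4.4}$$

With $w_{-1}=-1$, set

$$V_{H,q}(\vartheta,\varsigma)=-\frac1{\sqrt{2\pi}}\int_{\mathbb R}\sum_{i,j=-1}^Jw_iw_j\|\zeta_i(u)-\zeta_j(0)\|_2\,du.\tag{4.5}$$

By Lemma 7.3 this function is finite, positive and continuous.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 and (2.2) hold, and let $q$ be admissible for $H\in(0,1)$. Then*
$$b^{-(1+H)/2}(\tilde T-T_c)\xrightarrow{st}\tau_q\mathcal N,\qquad \tau_q^2=\int V_{H,q}\big(\theta(t),\sigma(t)/\sqrt\kappa\big)\,L(dt).$$

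The weights involve neither $\theta$ nor the error distribution, so no cumulant has to be estimated. The next result shows that the rate cannot be improved on any part of $\mathcal R$ of positive probability.

**Theorem 4.2.** *Let Assumption 2.1 hold and let the errors be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. For all estimators $\check T_n$, which may use $H,m,\theta$ and $\sigma$, and all sequences $a_n\to0$,*
$$\mathbb P\big(\mathcal R\cap\{|\check T_n-T_c|\le a_nr_n\}\big)\to0.$$

### 4.2. Critical values

For an interval of indices $\mathcal J$ let

$$\Gamma_{\mathcal J}(K)=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}(X_i-X_{i-3K})(X_{i-K}-X_{i-2K}).$$

With $\mathcal J=\{i:n_0/2<i\le n_0\}$ put $\hat H(K)=\frac12\log_2|\Gamma_{\mathcal J}(2K)/\Gamma_{\mathcal J}(K)|$, truncated to $[1/n,1-1/n]$. This estimator is slower than that of Gloter and Hoffmann (2007), but it needs no model for the dependence and suffices here. We assume that $n$ is large enough for all lags to fit into the sample.

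**Algorithm 4.1.**

1. Choose $K_0\asymp n^{3/4}$ and put $\check H=\hat H(K_0)$. Let $K_1$ be the largest power of two not exceeding $n^{4\check H/(4\check H+1)}$, and put $\hat H=\hat H(K_1)$.

2. Put $\hat q=q(\hat H)$, $\hat k=\lceil n^{2\hat H/(2\hat H+1)}\rceil$ and $\hat b=\hat k/n$. Let $\tilde T^*$ be the estimator (4.4) computed with $\hat H,\hat q,\hat k$.

3. Put $M=\lceil\log n\rceil$ and split $[t_0,1]$ into $M$ equal intervals. On an interval with index set $\mathcal J$ define
$$\hat\theta^2(t)=\frac{|\Gamma_{\mathcal J}(K_0)|}{(4^{\hat H}-1)(K_0/n)^{2\hat H}},\qquad \hat\sigma^2(t)=\frac M{2|\mathcal J|}\sum_{i\in\mathcal J}\Big(\hat\mu_M(\tfrac in)-\hat\mu_M(\tfrac{i-M}n)\Big)^2.$$

4. With $h=1/M$ compute
$$\hat s^2=\frac{\hat b^{1+\hat H}}{2h}\int_{t_0}^1V_{\hat H,\hat q}\big(\hat\theta(t),\hat\sigma(t)\big)\,\mathbf 1\big\{\big||\hat\mu_{\hat k}(t)-\bar X|-c\big|\le h\big\}\,dt.$$

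5. Reject the null hypothesis in (1.3) if
$$\hat\Delta_\alpha:=\tilde T^*-\Phi^{-1}(1-\alpha)\,\hat s>\Delta.\tag{4.6}$$

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold with any $H\in(0,1)$. For every event $E\subset\mathcal R$ that is determined by $\mu$ and has positive probability,*
$$\mathbb P\big(\tilde T^*-T_c\le x\hat s\mid E\big)\to\Phi(x),\qquad x\in\mathbb R.$$
*On $\mathcal R$, the ratios $\hat s/r_n$ and $r_n/\hat s$ are bounded in probability. On the complement of $\mathcal R$, we have $\tilde T^*=T_c$ and $\hat s=0$ outside an event of probability tending to zero.*

**Remark 4.1.** Thus $\hat\Delta_\alpha$ is an asymptotically exact lower confidence bound for $T_c$ whenever the level is attained. The probability that (4.6) rejects a true hypothesis for at least one $\Delta$ tends to $\alpha$ given $\mathcal R$, and to zero given its complement. The test detects every excess $T_c-\Delta$ of larger order than $r_n$. By Theorem 4.2, confidence intervals of length $o(r_n)$ have vanishing coverage on $\mathcal R$ under Gaussian errors. All results also hold for the one-sided versions of (1.2).

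## 5. Further discussion

### 5.1. Deterministic mean functions

The fast rate is also typical when the mean is not random. A Borel set in a Banach space is *prevalent* if, for some tight probability measure, each of its translates has measure one. This is the analogue of "Lebesgue almost every" introduced by Hunt, Sauer and Yorke (1992). Countable intersections of prevalent sets are prevalent.

**Theorem 5.1.** *Let $2/5\le\beta<1$ and $k=\lceil n^{2\beta/(2\beta+1)}\rceil$, and let Assumption 2.2 hold for every $p$. For a prevalent set of deterministic functions $\mu$ in the Hölder space $C^\beta[0,1]$,*
$$\hat T_k-T_c=o_{\mathbb P}\big(n^{-(1+\beta)/(4\beta+2)+\varepsilon}\big)\qquad\text{for all }\varepsilon>0.$$

### 5.2. Scope of the results

The probabilities in Section 4 include the randomness of the trend. They may be conditioned on any event of positive probability determined by $\mu$, but not on the whole path. The results are asymptotic for fixed parameters, and we claim optimality of the rate only, not of the constant (4.5).

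The average reference value matters. An estimate of the single value $\mu(0)$ has an error of order $b^H$. This error shifts the level at all roots simultaneously and therefore does not cancel.

## 6. Proofs of main results

Throughout, $C$ denotes a constant that may change from line to line. We write the proofs for $T_c^+=\lambda\{t\in[t_0,1]:\mu(t)-\bar\mu>c\}$ and the corresponding one-sided statistics. The level $-c$ is treated in the same way, and the two levels are combined at the end of Section 6.2.

### 6.1. A decomposition by scale

We reveal the trend from coarse to fine scales, a device familiar from multiplicative chaos [Kahane (1985)]. Let $\psi\ge0$ be smooth, nonzero and supported in $[-1/2,1/2]$. Let $\mathbb W$ be Gaussian white noise on $\mathbb R\times(0,\infty)$, and put $\psi_t(x,a)=a^{H-1}\psi((t-x)/a)$.

By scaling, $\|\psi_t-\psi_s\|_{L^2}^2$ is a multiple of $|t-s|^{2H}$, and it is finite since $0<H<1$. After normalizing $\psi$ we may therefore write

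$$B(t)=\int(\psi_t-\psi_0)\,d\mathbb W,\qquad Y_\ell(t)=\int_{a\le\ell}\psi_t\,d\mathbb W.$$

The process $Y_\ell$ is stationary and $\ell$-dependent, and its variance $s_\ell^2$ is a multiple of $\ell^{2H}$. The process $B-Y_\ell$ is smooth, its increments are independent of $Y_\ell$, and for $\ell'>\ell$

$$\|(Y_{\ell'}-Y_\ell)'(t)\|_2\le\|(B-Y_\ell)'(t)\|_2\le C\ell^{H-1}.\tag{6.1}$$

Fix a small $\delta>0$ and put $I=[t_0+3\delta,1]$. We make three reductions.

*(i) Boundary.* Since $\mu(t_0)-\bar\mu$ has a density, the probability of a root in $[t_0,t_0+3\delta]$ tends to zero with $\delta$. If there is no such root, Lemma 7.1(b) shows that this interval contributes nothing to $\hat T_K-T_c$, with probability tending to one. So it suffices to treat integrals over $I$ for fixed $\delta$.

*(ii) Change of measure.* Our assertions are preserved when the law of $\mu$ is multiplied by a density. Let $\omega$ be smooth, equal to $0$ on $[0,t_0]$ and to $1$ on $[t_0+\delta,1]$. It belongs to the Cameron–Martin space of $B$. Hence $B$ and $B+N\omega$ have equivalent laws, where $N$ is an independent standard normal variable. After conditioning on $m$, we may assume $\mu=m+\theta(B+N\omega)$ with $m$ deterministic.

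The variable $N$ plays the role of the random initial value in Altmeyer (2021). Its density is at most one. So if $Z,Z'$ and a random function $g\ge0$ are jointly independent of $N$, then

$$\mathbb Eg(N+Z)\le\mathbb E\int g(x)\,dx,\qquad \mathbb E\big|\mathbf 1\{N+Z>0\}-\mathbf 1\{N+Z'>0\}\big|\le\mathbb E|Z-Z'|.\tag{6.2}$$

*(iii) Conditioning.* Let $\mathcal A$ be generated by $(\eta_i)_{i\le n_0}$ and by $\mathbb W$ outside the strip $\{x>t_0+\delta,\ a\le\delta\}$. Then $\bar\mu$, $B-Y_\delta$ and $X_1,\dots,X_{n_0}$ are $\mathcal A$-measurable. For $t\ge t_0+2\delta$,

$$U(t):=\frac{\mu(t)-\bar\mu-c}{\theta(t)}=N+f(t)+Y_\delta(t),\qquad f=\frac{m-\bar\mu-c}\theta+B-Y_\delta,$$

and on this range $(N,Y_\delta)$ is independent of $\mathcal A$. We work conditionally on $\mathcal A$, so that $f$ is a fixed Lipschitz function that does not depend on $n$.

For $0<\ell\le\delta$ let $\mathcal G_\ell$ be generated by $N$ and by $\mathbb W$ on the part of the strip where $a>\ell$. Then $Z_\ell=U-Y_\ell$ is $\mathcal G_\ell$-measurable, and the $\mathcal G_\ell$ together determine $\mu$. Let $\phi_\ell$ be the $N(0,s_\ell^2)$ density. By Lemma 7.2 the measures

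$$\Lambda_\ell(dt)=\phi_\ell(Z_\ell(t))\,dt$$

on $I$ converge to the local time $\Lambda$ of $U$ at zero.

We also allow independent *auxiliary variables* attached to time points, such as $\eta_i$ at $i/n$. Fix a large constant $C_0$. Call a process $F$ *local* if $F(t)$ depends only on

- the variable $N$,
- the noise $\mathbb W$ in $\{a\le\delta,\ |x-t|\le a/2+C_0b\}$, and
- the auxiliary variables within distance $C_0b$ of $t$.

The value $b=0$ is allowed. Write $F_\ell(t)=\mathbb E[F(t)\mid\mathcal G_\ell]$ and $F_0=F$. For $0\le\ell'<\ell$, the process $F_{\ell'}-F_\ell$ is centered and $(\ell+2C_0b)$-dependent given $\mathcal G_\ell$. Therefore

$$\mathbb E\Big[\Big(\int_I(F_{\ell'}-F_\ell)\,dt\Big)^2\Bigm|\mathcal G_\ell\Big]\le2(\ell+2C_0b)\int_I\mathbb E[F_{\ell'}(t)^2\mid\mathcal G_\ell]\,dt.\tag{6.3}$$

Increments over disjoint ranges of scales are orthogonal.

### 6.2. A limit theorem for local processes

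The following result yields both Theorem 4.1 and Theorem 4.2. Let $b\to0$, let $\sum_{j=-1}^Jw_j=0$, and put

$$D(t)=\sum_{j=-1}^Jw_j\mathbf 1\{N+f(t)+\Upsilon_j(t)>0\},\qquad \Upsilon_j(t)=\int Y_\delta\,d\pi_{j,t}+e_j(t).\tag{6.4}$$

**Proposition 6.1.** *Suppose that the following conditions hold, with constants uniform in $t\in I$.*

*(a) Each $\pi_{j,t}$ is a nonrandom probability measure on $[t-C_0b,t+C_0b]$. The variable $e_j(t)$ depends only on auxiliary variables within distance $C_0b$ of $t$ and on $\mathbb W$ in $\{|x-t|\le C_0b,\ a\le C_0b\}$. Moreover $\|e_j(t)\|_2\le Cb^H$.*

*(b) For some $\gamma>(1+H)/2$ and all $\ell\in[C_0b,\delta]$,*
$$\|D_\ell(t)\|_2^2\le C\ell^H(b/\ell)^{2\gamma}.\tag{6.5}$$

*(c) For each $u$, the function*
$$v_n(t,u)=-\frac{\mathbf 1\{t+ub\in I\}}{2b^H}\sum_{i,j}w_iw_j\,\mathbb E|\Upsilon_i(t+ub)-\Upsilon_j(t)|$$
*converges weakly in $L^2(I)$ to a continuous function $v(\cdot,u)$, and $\int\sup_t|v(t,u)|\,du<\infty$.*

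*Then $b^{-(1+H)/2}\int_ID\,dt\xrightarrow{st}\tau\mathcal N$, where $\tau^2=\int_I\int_{\mathbb R}v(t,u)\,du\,\Lambda(dt)$.*

*Proof.* Put $\ell=b\log(1/b)$.

**Step 1: coarse scales.** Apply (6.3) and (6.5) to the scales $\ell,2\ell,4\ell,\dots,\delta$. This gives

$$\Big\|\int_ID_\ell\,dt\Big\|_2^2\le Cb^{2\gamma}\Big(1+\sum_{i\ge0:\,2^i\ell\le\delta}(2^i\ell)^{1+H-2\gamma}\Big).\tag{6.6}$$

The right side is $o(b^{1+H})$, since $2\gamma>1+H$ and $\ell/b\to\infty$. It remains to study $S=\int_I(D-D_\ell)\,dt$.

**Step 2: domination.** By conditional $2\ell$-dependence,

$$\mathbb E[S^2\mid\mathcal G_\ell]=\iint_{|s-t|\le2\ell}\big(\mathbb E[D(s)D(t)\mid\mathcal G_\ell]-D_\ell(s)D_\ell(t)\big)\,ds\,dt.$$

By (6.5) the second term contributes $o(b^{1+H})$ in $L^1$.

In the first term write $s=t+ub$. By (a) and (6.2), $\mathbb ED(t)^2\le Cb^H$. If $4C_0<|u|\le2\ell/b$, then $D(s)$ and $D(t)$ are independent given $\mathcal G_{|u|b/2}\supset\mathcal G_\ell$. The Cauchy–Schwarz inequality and (6.5) now give

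$$b^{-H}\big\|\mathbb E[D(t+ub)D(t)\mid\mathcal G_\ell]\big\|_1\le C(1+|u|)^{H-2\gamma},\qquad|u|\le2\ell/b.\tag{6.7}$$

The right side is integrable in $u$.

**Step 3: the limit for fixed $u$.** Let $\xi$ be the vector with entries
$$b^{-H}\{N+f(s)+\Upsilon_j(s)-U(t)\},\qquad s\in\{t,t+ub\},\ -1\le j\le J.$$
It is independent of $N$. We have $D(t+ub)D(t)=\Psi(b^{-H}U(t),\xi)$, where for a vector $(y,y')$

$$\Psi(x,y,y')=\sum_{i,j}w_iw_j\mathbf 1\{x+y_i>0\}\mathbf 1\{x+y_j'>0\}.$$

The map $\xi\mapsto\Psi(\cdot,\xi)$ is Lipschitz in $L^1(\mathbb R)$. Since $\sum w_j=0$, the function $\Psi(x,\xi)$ vanishes for $|x|>|\xi|$, and

$$\int\Psi(x,y,y')\,dx=\sum_{i,j}w_iw_j\min(y_i,y_j')=-\frac12\sum_{i,j}w_iw_j|y_i-y_j'|.\tag{6.8}$$

Put $\ell'=\sqrt{b\ell}$. Define $\tilde\xi$ like $\xi$, with $f$ deleted and $Y_\delta$ replaced by $Y_{\ell'}$. Then $\|\tilde\xi\|_2\le C$, and $\mathbb E|\xi-\tilde\xi|\le C(b/\ell')^{1-H}\to0$ by (6.1). By (6.2), replacing $\xi$ with $\tilde\xi$ changes $b^{-H}D(t+ub)D(t)$ by $o(1)$ in $L^1$.

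The variable $Y_\ell(t)-Y_{\ell'}(t)$ is independent of $(\mathcal G_\ell,Y_{\ell'}(t),\tilde\xi)$. If $\tilde\phi$ denotes its density, then

$$b^{-H}\mathbb E[\Psi(b^{-H}U(t),\tilde\xi)\mid\mathcal G_\ell]=\mathbb E\int\Psi(x,\tilde\xi)\,\tilde\phi\big(z+Y_{\ell'}(t)-b^Hx\big)\,dx\,\Big|_{z=Z_\ell(t)}.$$

We have $\|\tilde\phi(\cdot+y)-\phi_\ell\|_{L^1}\le C(s_{\ell'}+|y|)/s_\ell$. By (6.2), replacing the density in the last display with $\phi_\ell(z)$ thus causes an $L^1$ error of at most
$$C\,\mathbb E\big[|\tilde\xi|\,(s_{\ell'}+|Y_{\ell'}(t)|+b^H|\tilde\xi|)\big]/s_\ell\to0.$$
Together with (6.8) this shows, uniformly in $t$ with $t,t+ub\in I$, that

$$\big\|b^{-H}\mathbb E[D(t+ub)D(t)\mid\mathcal G_\ell]-v_n(t,u)\,\phi_\ell(Z_\ell(t))\big\|_1\to0.$$

Next, $\int v_n(t,u)\Lambda_\ell(dt)\to\int v(t,u)\Lambda(dt)$ in $L^1$. Indeed, $v_n(\cdot,u)$ is uniformly bounded, so by (7.2) we may replace both measures by $\Lambda_{\ell_0}$ with a small fixed $\ell_0$. This measure has a bounded density, and (c) applies. By (6.7) and dominated convergence in $u$,

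$$b^{-1-H}\,\mathbb E[S^2\mid\mathcal G_\ell]\to\tau^2\quad\text{in }L^1.$$

**Step 4: normality.** Split $I$ into blocks of length $2\ell$, the last possibly shorter, and write $S=\sum S_i$ accordingly. Given $\mathcal G_\ell$, the $S_i$ are centered and $1$-dependent, with $|S_i|\le C\ell$. Step 2 gives $\mathbb E\sum S_i^2\le Cb^{1+H}$. Hence

$$b^{-3(1+H)/2}\sum_i\mathbb E[|S_i|^3\mid\mathcal G_\ell]=O_{\mathbb P}(\ell b^{-(1+H)/2})=o_{\mathbb P}(1).$$

If a sum of centered $1$-dependent variables has variance one, its Kolmogorov distance from $\Phi$ is at most a universal constant times the sum of the third absolute moments [Chen and Shao (2004), Theorem 2.6]. We use this bound on $\{\tau>0\}$ and Chebyshev's inequality on $\{\tau=0\}$. It follows that

$$\mathbb E\big[\exp(\mathrm izb^{-(1+H)/2}S)\mid\mathcal G_\ell\big]\xrightarrow{\ \mathbb P\ }\exp(-z^2\tau^2/2).$$

Since $\mathbb E[F(\mu)\mid\mathcal G_\ell]\to F(\mu)$ in $L^1$, the convergence is stable. $\square$

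*Two levels.* Let $D^-$ and $\Lambda^-$ be defined with $f+2c/\theta$ in place of $f$. The two-sided problem leads to the process $D-D^-$. Steps 1, 2 and 4 are unchanged.

In Step 3, a cross product such as $D^-(t+ub)D(t)$ can be nonzero only if $|U(t)|\le b^H|\xi|$ and $|\xi|\ge b^{-H}/C$. By (6.2) its $L^1$ norm is at most $Cb^H\mathbb E[|\xi|\mathbf 1\{|\xi|\ge b^{-H}/C\}]=o(b^H)$. So the proposition holds for $D-D^-$ with the measure $\Lambda+\Lambda^-$.

### 6.3. Proof of Theorem 4.1

**Step 1: reduction to (6.4).** Put $k_j=2^jk$, $k^*=\lceil n^{2H/(2H+1)}\rceil$ and
$$\tilde G(t,i)=\mathbb E[G(t,\mathcal F_i)\mid\eta_{i-k^*},\dots,\eta_i].$$
For $j\ge0$ let $\theta(t)e_j(t)$ be the average of $\tilde G(t,i)$ over the window of $\hat\mu_{k_j}(t)$, and let $\Upsilon_j=A_{k_j}Y_\delta+e_j$. For $j=-1$ let $A_{k_j}$ be the identity and $e_j=0$. Condition (a) holds by (7.1) and (2.2).

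For $j\ge0$ we can write
$$\frac{\hat\mu_{k_j}(t)-\bar X-c}{A_{k_j}\theta(t)}=N+f(t)+\Upsilon_j(t)+R_j(t),$$
with $R_j(t)$ independent of $N$. Since $m$, $\theta$ and $B-Y_\delta$ are Lipschitz,

$$|R_j(t)|\le C\Big(b+|\bar X-\bar\mu|+\frac1k\sum_{|i/n-t|\le Cb}\big\{b|Y_\delta(\tfrac in)|+b|\epsilon_i|+|\epsilon_i-\tilde G(t,i)|\big\}\Big).\tag{6.9}$$

Unconditionally, $\|\epsilon_i-\tilde G(t,i)\|_1\le Cb$ in this sum. By (6.2) and Lemma 7.1(c), the contribution of $I$ to the estimation error is therefore
$$\int_ID\,dt+O_{\mathbb P}(b+n^{-1/2}).$$
The remainder is $o_{\mathbb P}(r_n)$.

**Step 2: condition (b).** We prove (6.5) with

$$\gamma=\min\{1,\,2H(q+1)\}.\tag{6.10}$$

The proof uses only $2Hq<1$. The second condition in (4.1) then gives $\gamma>(1+H)/2$.

Put $\rho=b/\ell$ and
$$g_j(x)=\mathbb P\big(x+A_{k_j}Y_\ell(t)+e_j(t)>0\big).$$
Then $D_\ell(t)=\sum_jw_jg_j(Z_\ell(t)+\iota_j)$, where $\iota_j=A_{k_j}(Y_\delta-Y_\ell)(t)-(Y_\delta-Y_\ell)(t)$. By (6.1), $\|\iota_j\|_2\le C\rho\ell^H$.

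Write $\operatorname{Var}A_{k_j}Y_\ell(t)=s_\ell^2-\upsilon_j$. For $j\ge0$,

$$\upsilon_j=\frac1{k_j^2}\sum_{i=1}^{k_j}(k_j-i)\,\mathbb E\big(Y_\ell(\tfrac in)-Y_\ell(0)\big)^2=\frac{n^{-2H}}{k_j^2}\sum_{i=1}^{k_j}(k_j-i)\,i^{2H}+O(\rho^2s_\ell^2).\tag{6.11}$$

In particular $0\le\upsilon_j\le Cb^{2H}\le s_\ell^2/2$ if $C_0$ is large, and so $\|g_j'\|_{L^2}^2\le C\ell^{-H}$. By (6.2),

$$\|D_\ell(t)\|_2^2\le2\Big\|\sum_jw_jg_j\Big\|_{L^2}^2+C\ell^H\rho^2.\tag{6.12}$$

To bound the first term, put $x_j=(k_j/n)^{2H}$ and $y_j=1/k_j$ for $j\ge0$, and $x_{-1}=y_{-1}=0$. All these numbers are $O(b^{2H})$. By (4.3),

$$\sum_{j=-1}^Jw_jP(x_j,y_j)=0\quad\text{for every polynomial $P$ of total degree at most }q.\tag{6.13}$$

The Euler–Maclaurin formula states that, for $\alpha>0$ and any $r$, the sum $\sum_{i\le K}i^\alpha$ equals a constant plus $K^{\alpha+1}$ times a polynomial in $1/K$, up to $O(K^{-r})$. Using it with $\alpha=2H$ and $\alpha=2H+1$ in (6.11) gives

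$$\upsilon_j=x_jP_1(y_j)+n^{-2H}P_2(y_j)+O(\rho^2s_\ell^2),\tag{6.14}$$

with fixed polynomials $P_1,P_2$ and $P_2(0)=0$. By Lemma 7.1(a), for $2\le r\le p$,

$$\mathbb Ee_j(t)^r=Q_{r,t}(y_j)+O(n^{-r'})\quad\text{for every }r'.\tag{6.15}$$

Here $Q_{r,t}$ is a polynomial with bounded coefficients that does not depend on $j$, and all its monomials have degree at least $r/2$.

The characteristic function of $A_{k_j}Y_\ell(t)+e_j(t)$ at the point $z/s_\ell$ is

$$\hat g_j(z)=e^{-z^2/2}\,\exp\Big(\frac{\upsilon_jz^2}{2s_\ell^2}\Big)\,\mathbb E\exp\Big(\frac{\mathrm ize_j(t)}{s_\ell}\Big).$$

Expand the second factor to order $q$ in $\upsilon_j$, and the third to order $2q+1$ in $e_j(t)$. Since $2q<1/H<p$ and $p$ is even, we have $2q+2\le p$. Also $\|e_j(t)\|_p\le Cb^H$. The remainders thus contribute at most $C\rho^{2H(q+1)}z^{2q+2}e^{-z^2/4}$.

Insert (6.14) and (6.15) into the product of the two Taylor polynomials. Their error terms contribute at most $C\rho^2z^2e^{-z^2/4}$. What remains is $e^{-z^2/2}$ times the sum of $1$ and finitely many monomials
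$$(z/s_\ell)^r\,x_j^d\,y_j^{d'},\qquad2\le r\le2(d+d'),$$
with bounded coefficients that do not depend on $j$.

In the weighted sum over $j$, the constant and all monomials with $d+d'\le q$ cancel by (6.13). Each other monomial is at most $C|z|^r\ell^{-rH}b^{2H(d+d')}\le C|z|^r\rho^{2H(q+1)}$. Hence $|\sum_jw_j\hat g_j(z)|\le C\rho^\gamma z^2e^{-z^2/8}$, and Plancherel's identity gives

$$\Big\|\sum_jw_jg_j\Big\|_{L^2}^2=\frac{s_\ell}{2\pi}\int\Big|\sum_jw_j\hat g_j(z)\Big|^2\frac{dz}{z^2}\le C\ell^H\rho^{2\gamma}.$$

With (6.12) this proves (6.5).

**Step 3: condition (c).** Fix $u$ and an interior point $t$ of $I$, and consider $b^{-H}\{\Upsilon_i(t+ub)-\Upsilon_j(t)\}$. At a cost of $O(b^{1-H})$ in $L^2$, we may replace $Y_\delta$ by $B$, remove the truncation, and freeze $G$ and $\theta$ at $t$.

By self-similarity of $B$ and the invariance principle for $(G(t,\mathcal F_i))_i$, this variable converges in law to $\{\zeta_i(u)-\zeta_j(0)\}/\theta(t)$, with $\vartheta=\theta(t)$ and $\varsigma=\sigma(t)/\sqrt\kappa$. It is bounded in $L^2$ uniformly in $t$. Hence $v_n(t,u)$ converges boundedly, and the limit satisfies
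$$\int v(t,u)\,du=V_{H,q}\big(\theta(t),\sigma(t)/\sqrt\kappa\big)/\theta(t).$$
The integrability required in (c) follows from (7.3).

By Lemma 7.2, $L=(\Lambda+\Lambda^-)/\theta$ on $I$. Proposition 6.1 now gives the theorem. $\square$

### 6.4. Proof of Theorem 4.2

We construct a second trend that is equally compatible with the data, and apply Proposition 6.1 to the difference of the two excess measures.

Let $b=n^{-1/(2H+1)}$. For each cell $(lb,(l+1)b]$ that meets $I$ put
$$\mathcal Q_l=\{(x,a):|x-(l+\tfrac12)b|\le b/4,\ b/4\le a\le b/2\},\qquad \xi_l=\mathbb W(\mathcal Q_l)/|\mathcal Q_l|^{1/2}.$$
Let $\mathbb W^\circ$ be the part of $\mathbb W$ orthogonal to these i.i.d. standard normal variables. Then
$$B(t)=B^\circ(t)+b^H\sum_l\xi_l\,\varphi(t/b-l),$$
where $B^\circ$ depends only on $\mathbb W^\circ$, and $\varphi\ge0$ is a fixed nonzero smooth function supported in $[0,1]$.

The observations in cell $l$ form a vector that equals $\xi_l\mathbf a_l+\boldsymbol\epsilon_l$ plus a function of $(\mathbb W^\circ,N)$. Here $\mathbf a_l$ is deterministic and $|\mathbf a_l|^2\le Cnb^{1+2H}=C$. Choose a constant $\varrho>0$ with $\varrho|\mathbf a_l|\le\sigma$ for all $l$ and $n$. We may then write $\boldsymbol\epsilon_l=\varrho\nu_l\mathbf a_l+\boldsymbol\epsilon_l'$, with $\nu_l$ standard normal and $\boldsymbol\epsilon_l'$ an independent Gaussian vector.

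Let $\mathcal H$ be generated by $\mathbb W^\circ$, $N$, all $\boldsymbol\epsilon_l'$, all $\xi_l+\varrho\nu_l$, and the errors outside the cells. The data are $\mathcal H$-measurable, and $\mathcal G_b\subset\mathcal H$.

Let $(\xi_l')$ be a conditionally independent copy of $(\xi_l)$ given $\mathcal H$. The pairs $(\xi_l,\xi_l')$ are i.i.d. Gaussian with correlation $1/(1+\varrho^2)<1$, and are independent of $(\mathbb W^\circ,N)$. Let $T'$ be the mass excess of the trend built from $(\xi_l')$. Then $T'-T_c^+=\int_ID\,dt+O(b)$, where

$$D(t)=\mathbf 1\{U(t)+e(t)>0\}-\mathbf 1\{U(t)>0\},\qquad e(t)=b^H\sum_l(\xi_l'-\xi_l)\,\varphi(t/b-l).$$

Condition (a) holds with one auxiliary Gaussian variable per cell. Condition (b) holds because $D_\ell=0$ for $\ell\ge b$, by exchangeability of $\xi_l$ and $\xi_l'$.

To check (c), carry out the construction with $b=1$ in all cells and put
$$D^x(s)=\mathbf 1\{x+B(s)+e(s)>0\}-\mathbf 1\{x+B(s)>0\}.$$
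By scaling, (6.1) and (6.8), we have $v_n(t,u)=v^*(t/b,u)+o(1)$ for $t+ub\in I$, where
$$v^*(s,u)=\mathbb E\int D^x(s)D^x(s+u)\,dx.$$
This function has period one in $s$, so $v_n(\cdot,u)$ converges weakly to $v(u)=\int_0^1v^*(s,u)\,ds$.

Exchanging $\xi_l$ and $\xi_l'$ changes the sign of $D^x$ on cell $l$ and leaves it unchanged elsewhere. So $v^*(s,u)=0$ when $s$ and $s+u$ lie in different cells, and
$$V:=\int v(u)\,du=\mathbb E\int\Big(\int_0^1D^x(s)\,ds\Big)^2dx.$$
This number is positive, because $\int\!\int_0^1D^x(s)\,ds\,dx=(\xi_0'-\xi_0)\int\varphi\ne0$ almost surely. Proposition 6.1 gives

$$r_n^{-1}(T'-T_c^+)\xrightarrow{st}\sqrt{V\Lambda(I)}\,\mathcal N.\tag{6.16}$$

Let $E=\{\Lambda(I)>0\}$ and choose $E_n\in\mathcal G_b$ with $\mathbb P(E\triangle E_n)\to0$. By Jensen's inequality and conditional independence,

$$\begin{aligned}\mathbb P\big(E_n,\,|\check T_n-T_c^+|\le a_nr_n\big)^2&\le\mathbb E\Big[\mathbf 1_{E_n}\,\mathbb P\big(|\check T_n-T_c^+|\le a_nr_n\mid\mathcal H\big)^2\Big]\\&\le\mathbb P\big(E_n,\,|T'-T_c^+|\le2a_nr_n\big).\end{aligned}$$

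The right side tends to zero by (6.16). By Lemma 7.2, $E$ is almost surely the event that $I$ contains a root. The reductions of Section 6.1 complete the proof. $\square$

### 6.5. Proof of Theorem 4.3

By Lemma 7.4, $\hat k\hat b^{2H}\to1$ and $\hat b^{\hat H-H}\to1$ in probability. The inequalities (4.2) are strict, so $\hat q$ is admissible for $H$ with probability tending to one. Let $\tilde T^\circ$ be the estimator (4.4) with $\hat k$, $\hat q$ and the true $H$ in the weights.

The variables $\hat k$ and $\hat q$ depend only on $X_1,\dots,X_{n_0}$, so they are constants given $\mathcal A$. Pass to a subsequence along which $(\hat H-H)\log n\to0$ almost surely. Steps 2 and 3 of Section 6.3 then apply conditionally on $\mathcal A$, for each of the finitely many admissible values of $\hat q$. The bound (6.9) holds simultaneously for all windows of order $k^*$. Moreover, $\tau_q>0$ on $\mathcal R$ by Proposition 2.1 and Lemma 7.3. Hence, with $\kappa=1$,

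$$\mathbb P\big(\tilde T^\circ-T_c\le x\,\hat b^{(1+H)/2}\tau_{\hat q}\mid E\big)\to\Phi(x).\tag{6.17}$$

Next we bound the effect of estimating the weights. For a single statistic $\hat T_{2^j\hat k}$, the bound (6.5) holds with $\gamma=\min(1,2H)$, by (6.10) with $q=0$. Use (6.6) with $\ell=C_0b$, and (6.3) for the scales below $C_0b$. This gives
$$\hat T_{2^j\hat k}-T_c=O_{\mathbb P}\big((n^{-2H/(2H+1)}+r_n)\sqrt{\log n}\big).$$
The weights sum to one and are smooth in $H$. Therefore

$$r_n^{-1}(\tilde T^*-\tilde T^\circ)=O_{\mathbb P}\Big(|\hat H-H|\,\big(1+n^{(1-3H)/(4H+2)}\big)\sqrt{\log n}\Big).$$

For $H\ge1/3$ any polynomial rate for $\hat H$ makes this $o_{\mathbb P}(1)$. For $H<1/3$ the rate $n^{-1/(8H+2)}$ of Lemma 7.4 suffices, because
$$\frac1{8H+2}-\frac{1-3H}{4H+2}=\frac{H+12H^2}{2(4H+1)(2H+1)}>0.$$

Finally, by Lemmas 7.3 and 7.4,
$$\sup_t\big|V_{\hat H,\hat q}(\hat\theta(t),\hat\sigma(t))-V_{H,\hat q}(\theta(t),\sigma(t))\big|\xrightarrow{\ \mathbb P\ }0.$$
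By Lemma 7.1, $\hat\mu_{\hat k}-\bar X$ is uniformly within $o_{\mathbb P}(h)$ of $\mu-\bar\mu$. For every $\varepsilon>0$, the indicator in $\hat s^2$ therefore lies between the indicators in Proposition 2.1 with bandwidths $(1\pm\varepsilon)h$, with probability tending to one. Hence $\hat s^2/\hat b^{1+H}-\tau_{\hat q}^2\to0$ in probability.

Together with (6.17) this proves the assertions on $\mathcal R$. On the complement, $|\mu-\bar\mu|$ stays at a positive distance from $c$ on $[t_0,1]$, and the last assertion follows from Lemma 7.1. $\square$

### 6.6. Proof of Theorem 5.1

Fix $m\in C^\beta$ and $H\in(\beta,1)$. The law of $B$ is tight in $C^\beta$. It suffices to show that, for almost every path of $B$, the error at $\mu=m+B$ is $o_{\mathbb P}(b^{(1+\beta)/2-3(H-\beta)})$. Letting $H\downarrow\beta$ along a sequence then proves the theorem.

We use the reductions of Section 6.1 with $\theta=1$, and now $f\in C^\beta$. Write $S_n\prec a_n$ if $\mathbb P(|S_n|>n^\varepsilon a_n)=O(n^{-r})$ for all $\varepsilon,r>0$. All bounds below are uniform under constant shifts of $f$.

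For $t_1<\dots<t_r$ in $I$, the variance of $U(t_i)$ given the earlier values is at least $s^2_{\min(\delta,\,t_i-t_{i-1})}$. The joint density is therefore at most $C\prod_{i\ge2}(t_i-t_{i-1})^{-H}$, which is integrable. Hence, for every $r$,

$$\|\lambda\{t\in I:|U(t)|\le h\}\|_r\le C_rh.\tag{6.18}$$

Let $e(t)$ be the moving average of the variables $\mathbb E[\epsilon_i\mid\eta_{i-k},\dots,\eta_i]$, and put $h_n=b^{(1+\beta)/2}$. Uniformly on $I$,
$$\hat\mu_k-\bar X-c=A_kU+e+O_{\mathbb P}(n^{-\beta}+n^{-1/2}).$$
The remainder is $o_{\mathbb P}(h_n)$, since $\beta\ge2/5$. Comparing with the shifted processes $U\pm h_n$ and using (6.18), we may omit it.

Consider the local process
$$D(t)=\mathbf 1\{A_kU(t)+e(t)>0\}-A_k\mathbf 1\{U>0\}(t).$$
By (6.18), the integral of its second term differs from $\lambda\{t\in I:U(t)>0\}$ by a quantity $\prec b+n^{-\beta}$. It remains to bound $\int_ID\,dt$.

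For $\ell\ge C_0b$ we have
$$D_\ell=g(A_kZ_\ell)-A_k\Phi(Z_\ell/s_\ell),\qquad g(x)=\mathbb P\big(x+A_kY_\ell(t)+e(t)>0\big).$$
The variable $e(t)$ is centered with variance $O(b^{2\beta})$. A second order Taylor expansion and (6.11) thus give $|g-\Phi(\cdot/s_\ell)|\le Cb^{2\beta}\ell^{-2H}$. The oscillation of $Z_\ell$ over a window is $\prec b^\beta$. So a second order expansion around $A_kZ_\ell$ gives
$$\Phi(A_kZ_\ell/s_\ell)-A_k\Phi(Z_\ell/s_\ell)\prec b^{2\beta}\ell^{-2H}.$$

Moreover, $\sup|Y_\ell|\prec\ell^H$ and $\sup|e|\prec b^\beta$. It follows that $D_\ell(t)\mathbf 1\{|U(t)|>n^\varepsilon\ell^\beta\}\prec n^{-r}$ for all $\varepsilon,r>0$. By (6.18),
$$\int_ID_\ell^2\,dt\prec b^{4\beta}\ell^{\beta-4H},\qquad\text{and similarly}\qquad\int_ID^2\,dt\prec b^\beta.$$

Split $I$ into blocks of length $4\ell$ and treat the even and odd blocks separately. Conditional symmetrization and Khintchine's inequality give the $L^r$ version of (6.3):
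$$\Big\|\int_I(D_{\ell'}-D_\ell)\,dt\Big\|_r\le C_r\Big\|\Big(\ell\int_ID_{\ell'}^2\,dt\Big)^{1/2}\Big\|_r,\qquad0\le\ell'<\ell.$$
Sum over dyadic scales. Since $1+\beta-4H<0$, the finest scale dominates, and
$$\int_ID\,dt\prec b^{(1+\beta)/2-2(H-\beta)}.$$
The exceptional probabilities are summable in $n$. Their conditional versions given $\mu$ therefore tend to zero almost surely. $\square$

## 7. Some technical results

### 7.1. Bounds for moving averages

We use the following standard consequences of Assumption 2.2 [see Wu (2005, 2007)]. For real numbers $a_i$, intervals of indices $\mathcal J$ and lags $d\ge0$,

$$\begin{gathered}\Big\|\sum_ia_i\epsilon_i\Big\|_p\le C\Big(\sum_ia_i^2\Big)^{1/2},\qquad\Big\|\max_{K'\le K}\Big|\sum_{i<j\le i+K'}\epsilon_j\Big|\Big\|_p\le C\sqrt K,\\|\mathbb E\epsilon_i\epsilon_{i-d}|\le C\chi^d,\qquad\operatorname{Var}\Big(\sum_{i\in\mathcal J}\epsilon_i\epsilon_{i-d}\Big)\le C|\mathcal J|.\end{gathered}\tag{7.1}$$

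The same bounds hold for the stationary sequences $(G(t,\mathcal F_i))_i$, uniformly in $t$. These sequences satisfy Donsker's invariance principle with variance $\sigma^2(t)$. Truncating the dependence at lag $d$ changes $G(t,\mathcal F_i)$ by $O(\chi^d)$ in $\|\cdot\|_p$.

**Lemma 7.1.** *Let Assumptions 2.1 and 2.2 and (2.2) hold.*

*(a) For $2\le r\le p$, the $r$th moment of $K^{-1}\sum_{i\le K}G(t,\mathcal F_i)$ is a polynomial in $1/K$, up to an exponentially small error. Its coefficients are bounded in $t$, and its monomials have degrees between $r/2$ and $r$.*

*(b) For some $\varepsilon>0$ and every $C>1$,*
$$\max_{k/C\le K\le Ck}\ \sup_{t\in[t_0,1]}|\hat\mu_K(t)-\mu(t)|=O_{\mathbb P}(n^{-\varepsilon}).$$

*(c) $\bar X-\bar\mu=O_{\mathbb P}(n^{-1/2})$.*

*Proof.* (a) If $r$ indices have diameter $d$, they have a gap of length at least $d/r$. After truncating the dependence across this gap, the joint cumulant vanishes. By Hölder's inequality the original cumulant is therefore $O(\chi^{d/r})$.

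Each pattern of diameter $d$ occurs $(K-d)_+$ times in $\{1,\dots,K\}$. Thus the $r$th cumulant of the average is $\alpha_r(t)K^{1-r}-\alpha_r'(t)K^{-r}$, up to an exponentially small error, with bounded $\alpha_r,\alpha_r'$. Now express moments in terms of cumulants. The mean is zero, and $r-1\ge r/2$ for $r\ge2$.

(b) The paths of $\mu$ are Hölder continuous of order $H/2$, so $A_K\mu-\mu=O_{\mathbb P}(b^{H/2})$ uniformly. Apply the maximal inequality in (7.1) on $O(1/b)$ blocks of length $O(k)$. The averaged errors are then uniformly $O_{\mathbb P}(b^{-1/p}k^{-1/2})=O_{\mathbb P}(b^{H-1/p})$, and $pH>1$.

(c) The errors contribute $O_{\mathbb P}(n^{-1/2})$. We may take $\mu=m+\theta B$. The Lipschitz part $m+\theta(B-Y_1)$ has a quadrature error of order $1/n$. The $1/n$-dependent process $\theta Y_{1/n}$ contributes a variance $O(1/n)$. By (6.1), the scales in $(a/2,a]$ with $1/n\le a\le1$ contribute a variance of at most $Ca\cdot a^{2H-2}n^{-2}\le Ca^{2H}/n$. These contributions are independent and summable over dyadic $a$. $\square$

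### 7.2. The local time

Proposition 2.1 follows from the next lemma and the reductions of Section 6.1.

**Lemma 7.2.** *The measures $\Lambda_\ell$ converge weakly, almost surely, to a measure $\Lambda$. For bounded $g$ and $\ell'<\ell$,*
$$\Big\|\int g\,d\Lambda_{\ell'}-\int g\,d\Lambda_\ell\Big\|_2^2\le C\|g\|_\infty^2\,\ell^{1-H}.\tag{7.2}$$
*For continuous $g$, we have $(2h)^{-1}\int_Ig\,\mathbf 1\{|\theta U|\le h\}\,dt\to\int(g/\theta)\,d\Lambda$ in $L^2$. Almost surely, $\Lambda(I)>0$ if and only if $U$ has a zero in $I$.*

*Proof.* For each $t$, $\phi_\ell(Z_\ell(t))$ is a positive martingale as $\ell\downarrow0$. Its second moment is at most $C\ell^{-H}$ by (6.2). Summing (6.3) with $b=0$ over dyadic scales gives (7.2), and martingale convergence gives $\Lambda$.

Let $F=(2h)^{-1}\mathbf 1\{|\theta U|\le h\}$. Then $\|F_\ell(t)\|_2^2\le C\ell^{-H}$ uniformly in $h$, and so $\|\int g(F-F_\ell)\,dt\|_2^2\le C\ell^{1-H}$. For fixed $\ell$, $F_\ell\to\phi_\ell(Z_\ell)/\theta$ boundedly as $h\to0$. This proves the $L^2$ limit. It also shows that $\Lambda(I)=0$ if $U$ has no zero.

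For the converse, let $\ell_i=2^{-i}\delta$ and $Y^{(i)}=Y_{\ell_i}-Y_{\ell_{i+1}}$. Split $I$ into $2^i$ equal intervals, let $I_i(t)$ be the one containing $t$, and put
$$M_i(t)=\ell_i^{-H}\sup_{I_i(t)}\big(|Y^{(i)}|+\ell_i|(Y^{(i)})'|\big).$$
For fixed $t$ these variables are i.i.d. with finite exponential moments. A union bound over the $2^r$ intervals of generation $r$ and the Borel–Cantelli lemma show that, almost surely, $\sup_t\sum_{i\le r}M_i(t)\le Cr$ for all large $r$.

Put $\bar M_j(t)=\sum_i2^{-\min(H,1-H)|i-j|}M_i(t)$. Then also $\sup_t\sum_{j\le r}\bar M_j(t)\le C_1r$ for large $r$, with a nonrandom $C_1$. So for every $t$ we have $\bar M_j(t)\le2C_1$ for infinitely many $j$.

If $U(t)=0$ and $s\in I_j(t)$, then
$$|Z_{\ell_j}(s)|\le|Y_{\ell_j}(t)|+|Z_{\ell_j}(s)-Z_{\ell_j}(t)|\le C\ell_j^H\big(1+\bar M_j(t)\big).$$
Let $E_j\in\mathcal G_{\ell_j}$ be the event that $|Z_{\ell_j}|\le C_2\ell_j^H$ throughout some interval $I'$ of generation $j$. For a suitable $C_2$, the existence of a zero thus implies that infinitely many $E_j$ occur.

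On $E_j$, the variable $\lim_{\ell\to0}\Lambda_\ell(I')\le\Lambda(I)$ has conditional mean $\Lambda_{\ell_j}(I')\ge\ell_j^{1-H}/C$. By (6.3) and $\phi_\ell^2\le C\ell^{-H}\phi_\ell$, its conditional variance is at most $C\ell_j^{1-H}\Lambda_{\ell_j}(I')$. The second moment inequality gives $\mathbb P(\Lambda(I)>0\mid\mathcal G_{\ell_j})\ge1/C$ on $E_j$. Lévy's zero–one law completes the proof. $\square$

### 7.3. The variance function and the preliminary estimators

**Lemma 7.3.** *For fixed $q$, the function $V_{H,q}(\vartheta,\varsigma)$ is finite, positive and continuous on the set where $q$ is admissible for $H$ and $\vartheta,\varsigma>0$.*

*Proof.* For $j\ge0$ put $l_j=2^j$ and
$$\nu_j=\varsigma^22^{-j}-\frac{\vartheta^22^{2Hj}}{(2H+1)(2H+2)},$$
and let $l_{-1}=\nu_{-1}=0$. For large $|u|$, a direct calculation gives
$$\|\zeta_i(u)-\zeta_j(0)\|_2^2=\vartheta^2|u|^{2H}+\nu_i+\nu_j+\vartheta^2H(l_j-l_i)\frac{|u|^{2H}}u+O(|u|^{2H-2}).$$

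Expand the square root around the sum of the first three terms. The term linear in $l_j-l_i$ is antisymmetric and cancels in (4.5), and the remainder is $O(|u|^{H-2})$.

Next expand $(\vartheta^2|u|^{2H}+\nu_i+\nu_j)^{1/2}$ in powers of $\nu_i+\nu_j$. By (4.3), $\sum_jw_j\nu_j^d=0$ for $0\le d\le q$, so all powers up to $2q+1$ cancel. Hence the integrand in (4.5) is

$$O\big(|u|^{H-2}+|u|^{H-4H(q+1)}\big),\tag{7.3}$$

locally uniformly in the parameters. By (4.1) this is integrable at infinity, which proves finiteness and continuity.

The proofs of Theorems 4.1 and 4.2 do not use positivity of $V_{H,q}$. Apply them with $\mu=\vartheta B$, i.i.d. $N(0,\varsigma^2)$ errors and $\kappa=1$. Here $\mathbb P(\mathcal R)>0$, and $V_{H,q}\ge0$ because $\tau_q^2$ is a limit of variances. If $V_{H,q}(\vartheta,\varsigma)=0$, then $\tilde T-T_c=o_{\mathbb P}(r_n)$, which contradicts Theorem 4.2. $\square$

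**Lemma 7.4.** *Under Assumptions 2.1 and 2.2, $\hat H-H=O_{\mathbb P}(n^{-\varepsilon})$ for some $\varepsilon>0$. If $H\le1/2$, one can take $\varepsilon=1/(8H+2)$. The estimators $\hat\theta$ and $\hat\sigma$ are uniformly consistent on $[t_0,1]$.*

*Proof.* We may take $\mu=m+\theta B$. Let $K\ge\log^2n$ and $a=K/n$. We claim that

$$\bigg\|\frac{\Gamma_{\mathcal J}(K)}{(4^H-1)a^{2H}}-\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\theta^2(\tfrac in)\bigg\|_2\le\frac{Cn}{|\mathcal J|}\Big(a^{1/2}+a^{1-H}+n^{-1/2}a^{-2H}\Big).\tag{7.4}$$

Each increment of $\mu$ in $\Gamma_{\mathcal J}(K)$ equals $\theta(i/n)$ times the increment of $B$, up to $O(a)$ in $L^4$. This accounts for a term $a^{1-H}$.

The product of the two increments of $B$ has mean $(4^H-1)a^{2H}$. Increments at distance $ua$ have correlation $O((1+u)^{2H-2})$. By Wick's formula, the normalized average of these products has variance at most
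$$\frac{Cn}{|\mathcal J|}\,a\int_0^{1/a}(1+u)^{4H-4}\,du\le\frac{Cn}{|\mathcal J|}\big(a+a^{2-2H}\big).$$

By (7.1), the terms of $\Gamma_{\mathcal J}(K)$ that contain errors have mean $O(\chi^K)$ and variance $O(1/|\mathcal J|)$. This proves (7.4).

For $K=K_0$ and $K=2K_0$, the bound (7.4) is a negative power of $n$. So $\check H$ converges at a polynomial rate. With probability tending to one, $K_1$ then takes one of at most two deterministic values, for which $a\asymp n^{-1/(4H+1)}$. For these values the bound is $O(a^{1/2}+a^{1-H})$. This gives the assertions about $\hat H$. The assertion about $\hat\theta$ follows from (7.4) and a union bound over the $M$ intervals.

In $\hat\sigma^2$, the part that is quadratic in the trend has expectation $O(M(M/n)^{2H})$. The part that is quadratic in the errors has expectation $\sigma^2(t)+o(1)$ uniformly, by Assumption 2.2, and standard deviation $O(M|\mathcal J|^{-1/2})$, by (7.1). The Cauchy–Schwarz inequality controls the mixed part, and a union bound completes the proof. $\square$
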